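# Feasibility characterizes equilibrium existence in convex scalar linear-quadratic mean-field-type difference games with shared mean constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon linear-quadratic mean-field-type difference games with a scalar state, nonnegative state weights, positive own-control weights, and shared stagewise affine constraints on the means. Mohapatra and Reddy obtained an equilibrium under the hypothesis that a certain multiplier process exists. We prove that an open-loop equilibrium exists if and only if the constraints are feasible. When the cross-control weights are nonnegative, the same holds for affine feedback strategies at the given initial law. No boundedness, monotonicity or constraint qualification is required. Open-loop existence extends to feasible closed convex mean constraints together with strictly feasible variance bounds. Examples show that the earlier gains and Rosen's normalized equilibria can both fail in feasible games, and that the criterion is false for a two-dimensional state.

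## I. Introduction

In a mean-field-type dynamic game, finitely many players control a stochastic system whose dynamics and costs depend on the distributions of the state and the actions [1]. Without constraints, linear-quadratic games of this type can be solved by completing squares [2]. Capacity and reserve requirements add inequalities that tie the players' decisions together, and it is then no longer clear that an equilibrium exists.

Mohapatra and Reddy [3] studied scalar games with affine constraints on the means. Their main theorem gives an equilibrium provided that a complementarity system has a solution, and, following [4], they rewrite this system as a linear complementarity problem. Later work treats deterministic vector-valued games with bounded feasible sets [5] and with an infinite horizon [6]. The sufficient conditions there again require a solution of a complementarity system. General existence results rely on compactness [7], on monotonicity or coercivity conditions for a variational inequality [8], [9], or on a potential [10], [11]. The games of [3] need not have any of these properties.

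This letter settles the existence question for the model of [3]. With a scalar state, nonnegative state weights and positive own-control weights, an open-loop equilibrium exists exactly when the shared constraints are feasible. The same is true in affine feedback strategies under a Riccati condition already used in [3], which is automatic for nonnegative cross weights. Weighting a common multiplier differently for each player is Rosen's idea [7], and parametrizations that vary from one constraint to another appear in [12], [13]. Our contribution is a rule that selects stage-dependent weights from the solution itself, and an a priori estimate for that rule. To our knowledge, both the estimate and the existence theorem are new.

Section II describes the game, and Section III proves the existence theorem. Section IV gives a complementarity problem that is solvable for every feasible game in this class, and treats more general constraints. Section V contains three examples, and Section VI concludes.

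*Notation.* A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\mathrm{col}$ vertical stacking, $\oplus$ a block diagonal matrix, and $\otimes$ the Kronecker product. The relation $0\le x\perp y\ge0$ means $x\ge0$, $y\ge0$ and $x'y=0$. Superscripts on actions, weights and multipliers are player indices.

## II. Preliminaries

Let $\mathsf N=\{1,\dots,N\}$ and $\mathsf K_l=\{0,\dots,K-1\}$. Fix a filtration $(\mathcal F_k)$ and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Let $x_0\in L^2(\mathcal F_0)$, and let $w_k\in L^2(\mathcal F_{k+1})$ satisfy $\mathbb E_kw_k=0$. Player $i$ chooses real actions $u_k^i\in L^2(\mathcal F_k)$. The scalar state, the constraints and the costs are

$$x_{k+1}=a_kx_k+\bar a_k\mathbb E[x_k]+\sum_{j}\big(b_k^ju_k^j+\bar b_k^j\mathbb E[u_k^j]\big)+c_k+\sigma_kw_k,\tag{1a}$$

$$g_k:=m_k\mathbb E[x_k]+\sum_jn_k^j\mathbb E[u_k^j]+p_k\ge0,\qquad k\in\mathsf K_l,\tag{1b}$$

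$$J^i=\tfrac12\sum_{k=0}^K\big(q_k^ix_k^2+\bar q_k^i\mathbb E[x_k]^2\big)+\tfrac12\sum_{k\in\mathsf K_l}\sum_j\big(r_k^{ij}(u_k^j)^2+\bar r_k^{ij}\mathbb E[u_k^j]^2\big).\tag{1c}$$

All coefficients are deterministic. The vector $g_k$ stacks the constraints of all the players. As in [3, (5)–(7)], the constraints are shared: a deviation is admissible only if it preserves every row.

**Remark 1.** Put $y_k=\mathbb E[x_k]$, $v_k^i=\mathbb E[u_k^i]$, $\tilde x_k=x_k-y_k$ and $\tilde u_k^i=u_k^i-v_k^i$. A hat denotes the sum of a coefficient and its barred version, for example $\hat a_k=a_k+\bar a_k$. Then

$$y_{k+1}=\hat a_ky_k+\sum_j\hat b_k^jv_k^j+c_k,\qquad \tilde x_{k+1}=a_k\tilde x_k+\sum_jb_k^j\tilde u_k^j+\sigma_kw_k.\tag{2}$$

Moreover $\mathbb E[J^i]=\hat J^i+\tilde J^i$, where

$$2\hat J^i=\sum_k\hat q_k^iy_k^2+\sum_{k,j}\hat r_k^{ij}(v_k^j)^2,\qquad 2\tilde J^i=\sum_kq_k^i\mathbb E[\tilde x_k^2]+\sum_{k,j}r_k^{ij}\mathbb E[(\tilde u_k^j)^2].$$

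The trajectory $y$ is always determined from $v$ by (2), with $y_0=\mathbb E[x_0]$. The feasible set is the possibly unbounded polyhedron $R=\{v\in\mathbb R^{KN}:g_k\ge0\ \forall k\in\mathsf K_l\}$.

**Assumption 1.** For all $i$ and $k$, $q_k^i,\hat q_k^i\ge0$ and $r_k^{ii},\hat r_k^{ii}>0$.

This is Assumption 1(iii) of [3]. We do not impose its Assumption 1(ii) on the constraint coefficients.

The equilibrium definition in [3] fixes the opponents' actions, whereas the proof there fixes their feedback rules. We cover both readings with strategies of the form

$$u_k^i=\eta_k^i(x_k-\mathbb E[x_k])+\delta_k^i\mathbb E[x_k]+\psi_k^i,\qquad \eta_k^i,\delta_k^i\in\mathbb R,\quad \psi_k^i\in L^2(\mathcal F_k).\tag{3}$$

Such a strategy is *open-loop* if $\eta^i=\delta^i=0$, and *feedback* if $\psi^i$ is deterministic.

**Definition 1.** A profile (3) satisfying (1b) is a mean-field-type generalized Nash equilibrium (MFTGNE) if no player $i$ can lower $\mathbb E[J^i]$ by switching to another adapted square-integrable control for which (1b) still holds, while the others keep their rules (3).

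As in [3], the initial law is fixed and subgame perfection is not required. The next assumption is used only for feedback strategies.

**Assumption 2.** With $A_k=a_k+\sum_jb_k^j\eta_k^j$ and $\alpha_K^i=q_K^i$, the recursion

$$r_k^{ii}\eta_k^i+b_k^i\alpha_{k+1}^iA_k=0,\qquad \alpha_k^i=q_k^i+\alpha_{k+1}^iA_k^2+\sum_jr_k^{ij}(\eta_k^j)^2\tag{4}$$

has a solution with $r_k^{ii}+\alpha_{k+1}^i(b_k^i)^2>0$ for all $i$ and $k$.

The proof of [3, Theorem 1] uses the same condition. It follows from Assumption 1 when all $r_k^{ij}\ge0$. Indeed, if all $\alpha_{k+1}^j\ge0$, the first equation in (4) is solved by

$$A_k=\frac{a_k}{1+\sum_j(b_k^j)^2\alpha_{k+1}^j/r_k^{jj}},\qquad \eta_k^i=-\frac{b_k^i\alpha_{k+1}^iA_k}{r_k^{ii}},\tag{5}$$

and the second gives $\alpha_k^i\ge0$.

## III. Main result

Call the gains $\delta$ *regular* if each $\hat J^i$ is convex in $v^i$ when the other players follow $v_k^j=\delta_k^jy_k+\text{const}$. Under Assumption 1, $\delta=0$ is regular. For given $\delta$, put

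$$H_k^{ij}=\hat r_k^{ij}v_k^j+\hat b_k^j\lambda_{k+1}^i-(n_k^j)'\mu_k^i,$$

and consider the following conditions on $(v,\lambda,\mu)$, for every $i\in\mathsf N$:

$$\begin{aligned}
&H_k^{ii}=0,\qquad 0\le g_k\perp\mu_k^i\ge0,&&k\in\mathsf K_l,\\
&\lambda_k^i=\hat q_k^iy_k+\hat a_k\lambda_{k+1}^i-m_k'\mu_k^i+\sum_{j\ne i}\delta_k^jH_k^{ij},&&1\le k<K,\\
&\lambda_K^i=\hat q_K^iy_K.
\end{aligned}\tag{6}$$

**Theorem 1.** *Consider the scalar game (1) under Assumption 1.*

*(a) The following are equivalent:*

1. *$R\neq\emptyset$;*
2. *system (6) with $\delta=0$ has a solution;*
3. *an open-loop MFTGNE exists.*

*Under Assumption 2, they are also equivalent to the existence of a feedback MFTGNE.*

*(b) There are constants $\varepsilon,\bar\theta,C>0$, depending only on the coefficients $\hat a_k,\hat b_k^i,\hat q_k^i,\hat r_k^{ii}$, with the following property. For every $v^\circ\in R$ with trajectory $y^\circ$, the solution in (a) can be chosen so that, for some vectors $\mu_k\ge0$,*

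$$\mu_k^i=\theta_{k+1}^i\mu_k,\qquad \varepsilon\le\theta_{k+1}^i\le\bar\theta,\qquad |v-v^\circ|\le C\,|(y^\circ,v^\circ)|.$$

*(c) Let Assumption 2 hold, let $\eta$ be given by (4), and let $\delta$ be regular. For $v^\star\in R$ with trajectory $y^\star$, the profile*

$$u_k^i=\eta_k^i(x_k-\mathbb E[x_k])+\delta_k^i(\mathbb E[x_k]-y_k^\star)+v_k^{i\star}\tag{7}$$

*is an MFTGNE if and only if (6) holds at $v^\star$ for some $\lambda$ and $\mu$.*

*Proof.* Step 1 reduces the theorem to the solvability of (6). The remaining steps write each player's costate as a positive multiple of one common costate plus a remainder. The multiples are chosen so that the remainder can be bounded backward in time.

**Step 1 – (Reduction to the multiplier system).** Under (3), the opponents' mean actions react only to $y$, and their fluctuations react only to $\tilde x$. By Remark 1, a deviating player therefore solves two separate problems: an unconstrained one for $\tilde u^i$ and a constrained one for $v^i$.

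The fluctuation problem is classical [2], [14]. Suppose that the opponents use the gains (4). Telescoping $\alpha_k^i\mathbb E[\tilde x_k^2]$ gives

$$2\tilde J^i=\alpha_0^i\mathbb E[\tilde x_0^2]+\sum_k\alpha_{k+1}^i\sigma_k^2\mathbb E[w_k^2]+\sum_k\big(r_k^{ii}+\alpha_{k+1}^i(b_k^i)^2\big)\mathbb E[(\tilde u_k^i-\eta_k^i\tilde x_k)^2].$$

Hence $\tilde u_k^i=\eta_k^i\tilde x_k$ is optimal.

For the open-loop case, use (5) together with $\alpha_K^i=q_K^i$ and $\alpha_k^i=q_k^i+a_kA_k\alpha_{k+1}^i$. Since $a_kA_k\ge0$, these numbers stay nonnegative and the recursion is well defined. Let $(\tilde x,\tilde u)$ be the processes generated by these gains. The costates $\tilde\lambda_k^i=\alpha_k^i\tilde x_k$ satisfy $\tilde\lambda_K^i=q_K^i\tilde x_K$ and

$$r_k^{ii}\tilde u_k^i+b_k^i\mathbb E_k\tilde\lambda_{k+1}^i=0,\qquad \tilde\lambda_k^i=q_k^i\tilde x_k+a_k\mathbb E_k\tilde\lambda_{k+1}^i.$$

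These are the stationarity conditions of the convex functional $\tilde J^i$ when the opponents' processes are fixed. So $\tilde u$ is an open-loop equilibrium for the fluctuations.

For regular $\delta$, the mean problem of player $i$ is a convex quadratic program with affine constraints. Its Karush–Kuhn–Tucker (KKT) conditions are therefore necessary and sufficient. Substitute the opponents' rules into

$$\hat J^i+\sum_k\lambda_{k+1}^i\Big(\hat a_ky_k+\sum_j\hat b_k^jv_k^j+c_k-y_{k+1}\Big)-\sum_k(\mu_k^i)'g_k$$

and differentiate in $v_k^i$ and $y_k$. The resulting conditions are (6).

This proves (c). It also shows that a solution of (6) with $\delta=0$ gives an open-loop MFTGNE and, under Assumption 2, a feedback one. Every MFTGNE is feasible. It remains to construct the solution described in (b).

**Step 2 – (A family of strongly monotone problems).** Fix $v^\circ\in R$ and put $\rho=|(y^\circ,v^\circ)|$. For $v\in\mathbb R^{KN}$ write $d=v-v^\circ$ and $\xi=y-y^\circ$, so that

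$$\xi_0=0,\qquad \xi_{k+1}=\hat a_k\xi_k+\sum_i\hat b_k^id_k^i.$$

Starting from $\zeta_K=\xi_K$ and $h_K^i=\hat q_K^iy_K^\circ$, define

$$\zeta_k=\xi_k+\hat a_k\zeta_{k+1},\qquad h_k^i=\hat q_k^iy_k^\circ+\hat a_kh_{k+1}^i.$$

Each $\zeta_{l+1}$ is a linear function of $\xi_{l+1},\dots,\xi_K$. We can therefore fix $\varepsilon>0$ such that, for every $k\in\mathsf K_l$ and every real sequence $\xi$,

$$\varepsilon\sum_{l\ge k}\sum_i\frac{(\hat b_l^i\zeta_{l+1})^2}{\hat r_l^{ii}}\le\sum_{l>k}\xi_l^2.\tag{8}$$

Put $\omega_k^i=\hat q_k^i+\varepsilon$, $\bar\theta=\max_{i,k}\omega_k^i$ and $\gamma=3\min_{i,k}\hat r_k^{ii}/(4\bar\theta)$.

Introduce parameters $\tau_k\in[0,1]$ and $z_k\in\mathbb R$ for $1\le k<K$. Starting from $\theta_K^i=\omega_K^i$ and $e_K^i=0$, define

$$\theta_k^i=\tau_k\omega_k^i+(1-\tau_k)\theta_{k+1}^i,\qquad e_k^i=\hat a_ke_{k+1}^i+z_k(\omega_k^i-\theta_{k+1}^i).\tag{9}$$

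Then $\varepsilon\le\theta_k^i\le\bar\theta$. Define the affine maps

$$\varphi_k^i(v)=\frac{\hat r_k^{ii}v_k^i+\hat b_k^i(h_{k+1}^i+e_{k+1}^i-\varepsilon\zeta_{k+1})}{\theta_{k+1}^i},\qquad \Phi_k^i(v)=\varphi_k^i(v)+\hat b_k^i\zeta_{k+1}.$$

Young's inequality and $\theta_{l+1}^i\ge\varepsilon$ give

$$\frac{\varepsilon|\hat b_l^i\zeta_{l+1}d_l^i|}{\theta_{l+1}^i}\le\frac{\hat r_l^{ii}(d_l^i)^2}{4\theta_{l+1}^i}+\frac{\varepsilon(\hat b_l^i\zeta_{l+1})^2}{\hat r_l^{ii}}.$$

Combining this with (8), we obtain for every $k\in\mathsf K_l$

$$\sum_{l>k}\xi_l^2+\sum_{l\ge k}\sum_id_l^i\,\frac{\hat r_l^{ii}d_l^i-\varepsilon\hat b_l^i\zeta_{l+1}}{\theta_{l+1}^i}\ \ge\ \gamma\sum_{l\ge k}|d_l|^2.\tag{10}$$

The fraction in (10) equals $\varphi_l^i(v)-\varphi_l^i(v^\circ)$. Since $\xi_0=0$, summation by parts gives $\sum_{l,i}d_l^i\hat b_l^i\zeta_{l+1}=\sum_l\xi_l^2$. Thus (10) with $k=0$ reads $d'(\Phi(v)-\Phi(v^\circ))\ge\gamma|d|^2$, and the affine map $\Phi$ is strongly monotone.

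A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution, and on a polyhedron it is equivalent to its KKT conditions [8, Theorem 2.3.3 and Proposition 1.2.1]. We apply this to $\Phi$ on $R$. Given $v$ and vectors $\mu_k$, define

$$t_K=0,\qquad s_k=\xi_k+t_k,\qquad t_k=\hat a_ks_{k+1}-m_k'\mu_k.\tag{11}$$

The derivative of $\sum_l\mu_l'g_l$ in $v_k^i$ is $(n_k^i)'\mu_k+\hat b_k^i(\zeta_{k+1}-s_{k+1})$. The KKT conditions are therefore

$$\varphi_k^i(v)+\hat b_k^is_{k+1}=(n_k^i)'\mu_k,\qquad 0\le g_k\perp\mu_k\ge0.\tag{12}$$

For each $(\tau,z)$ they are solvable, and they determine $v$ uniquely.

**Step 3 – (A backward estimate).** Let $(v,\mu)$ solve (12), and let $g_k^\circ\ge0$ be the value of $g_k$ at $v^\circ$. Complementarity gives

$$\xi_km_k'\mu_k+\sum_id_k^i(n_k^i)'\mu_k=-\mu_k'g_k^\circ\le0.\tag{13}$$

By (11)–(13),

$$\xi_kt_k\ \ge\ \hat a_k\xi_ks_{k+1}+\sum_id_k^i\big(\varphi_k^i(v)+\hat b_k^is_{k+1}\big)=\xi_{k+1}^2+\xi_{k+1}t_{k+1}+d_k'\varphi_k(v).$$

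Iterating this inequality, and then applying (10) and Young's inequality, we get

$$\xi_kt_k\ \ge\ \frac\gamma2\sum_{l\ge k}|d_l|^2-\frac1{2\gamma}\sum_{l\ge k}|\varphi_l(v^\circ)|^2.$$

By (9), $e_{l+1}^i$ is a combination of $z_{l+1},\dots,z_{K-1}$ with coefficients bounded uniformly in $\tau$. Also $h$ is linear in $y^\circ$, and $\zeta=0$ at $v^\circ$. Hence there is a constant $C_1$, depending only on the coefficients listed in (b), such that

$$\xi_kt_k\ \ge\ \frac\gamma2\sum_{l\ge k}|d_l|^2-C_1\Big(\rho^2+\sum_{l>k}z_l^2\Big).$$

Only the parameters $z_l$ with $l>k$ appear on the right. We may thus define $\rho_k\ge0$ recursively, for $k=K-1,\dots,0$, by

$$\rho_k^2=C_1\Big(\rho^2+\sum_{l=k+1}^{K-1}\rho_l^2\Big).$$

Let $\mathcal P$ be the box of parameters with $\tau_k\in[0,1]$ and $|z_k|\le\rho_k$. For $(\tau,z)\in\mathcal P$, every solution of (12) satisfies

$$\xi_kt_k\ge-\rho_k^2,\qquad |d|^2\le2\rho_0^2/\gamma.\tag{14}$$

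The second bound uses $\xi_0=0$. Note that $\rho_0$ is a fixed multiple of $\rho$.

**Step 4 – (Selection of the weights).** By (14), the values of $\Phi$ at solutions of (12) are bounded over $\mathcal P$. Each such value is a nonnegative combination of gradients of active rows. By Carathéodory's theorem these gradients can be taken linearly independent. There are finitely many sets of rows, so there is a constant $L$ such that (12) has a solution with $|\mu|\le L$ for every $(\tau,z)\in\mathcal P$.

Consider the compact convex set

$$\mathcal X=\mathcal P\times\{v:|v-v^\circ|^2\le2\rho_0^2/\gamma\}\times\{\mu:|\mu|\le L\}.$$

Given $(\tau,z,v,\mu)\in\mathcal X$, compute $\xi$ and $t$ from $(v,\mu)$. Let $\bar z_k$ be the point nearest to $0$ in the interval with endpoints $\xi_k$ and $-t_k$. It depends continuously on $(v,\mu)$. It vanishes if $\xi_kt_k\ge0$, and otherwise has modulus $\min(|\xi_k|,|t_k|)$. Therefore

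$$\bar z_k^2\le\max(0,-\xi_kt_k).\tag{15}$$

This inequality is where the proof needs a scalar state.

Associate with $(\tau,z,v,\mu)$ the set of all $(\tau^+,z^+,v^+,\mu^+)$ such that:

- $\tau_k^+$ minimizes $|(1-\tau_k^+)\xi_k-\tau_k^+t_k|$ over $[0,1]$;
- $z_k^+$ is the projection of $\bar z_k$ onto $[-\rho_k,\rho_k]$;
- $(v^+,\mu^+)$ solves (12) for the parameters $(\tau,z)$, and $|\mu^+|\le L$.

This set is a nonempty subset of $\mathcal X$. It is convex, because $v^+$ is unique and (12) is linear in the multiplier once $v^+$ is fixed. The correspondence has a closed graph, because all its defining functions are continuous. Kakutani's theorem gives a fixed point.

At the fixed point, $(v,\mu)$ solves (12), so (14) and (15) give $|\bar z_k|\le\rho_k$. The projection therefore has no effect, and

$$z_k=(1-\tau_k)\xi_k-\tau_kt_k=\xi_k-\tau_ks_k.\tag{16}$$

**Step 5 – (Recovery of the players' multipliers).** At the fixed point, set

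$$\mu_k^i=\theta_{k+1}^i\mu_k,\qquad \lambda_k^i=\theta_k^is_k+e_k^i+h_k^i-\varepsilon\zeta_k.$$

Multiplying (12) by $\theta_{k+1}^i>0$ gives the first line of (6). The terminal condition holds because

$$\lambda_K^i=(\omega_K^i-\varepsilon)\xi_K+\hat q_K^iy_K^\circ=\hat q_K^iy_K.$$

For $1\le k<K$, equations (9), (16) and (11) give

$$\begin{aligned}\theta_k^is_k+e_k^i&=\omega_k^i(\tau_ks_k+z_k)+\theta_{k+1}^i\big((1-\tau_k)s_k-z_k\big)+\hat a_ke_{k+1}^i\\&=\omega_k^i\xi_k+\theta_{k+1}^it_k+\hat a_ke_{k+1}^i\\&=\omega_k^i\xi_k+\hat a_k(\theta_{k+1}^is_{k+1}+e_{k+1}^i)-m_k'\mu_k^i.\end{aligned}$$

Add to this the identity

$$h_k^i-\varepsilon\zeta_k=\hat q_k^iy_k^\circ-\varepsilon\xi_k+\hat a_k(h_{k+1}^i-\varepsilon\zeta_{k+1}).$$

The result is $\lambda_k^i=\hat q_k^iy_k+\hat a_k\lambda_{k+1}^i-m_k'\mu_k^i$. Thus (6) holds with $\delta=0$, and (14) gives the bound in (b). ∎

**Remark 2.** Part (c) contains the equilibrium assertion of [3, Theorem 1]. The gains $\delta$ used there, with coefficients $\bar\alpha$, solve (4) for the hatted data. They are regular under the positivity of $\hat r_k^{ii}+\bar\alpha_{k+1}^i(\hat b_k^i)^2$ used in that proof. In the notation of [3], put $v_k^i=\delta_k^iy_k+\bar\delta_k^i$ and $\lambda_k^i=\bar\alpha_k^iy_k+\beta_k^i$, and extend each player's multiplier by zero on the other players' rows. Equations (8)–(11) of [3] then give (6). Example 1 shows that those gains cannot be kept in an unconditional existence theorem.

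**Remark 3.** It matters that the constraints are shared. Take $K=1$ and $\hat J^i=\frac12(v^i)^2$. Give player 1 the rows $v^1+v^2\ge3$ and $v^1\le2$, and give player 2 the row $v^2\le2$. If player 2 had to respect only her own row, she would choose $0$ and leave player 1 without a feasible action. Under Definition 1, $(3/2,3/2)$ is an equilibrium.

## IV. Solvability

We now eliminate the state. Order $v$ by players and write

$$\mathrm{col}(g_k)=Gv+g^0,\qquad G=[G^1\ \cdots\ G^N],\qquad \mathrm{col}(\nabla_{v^i}\hat J^i)=Pv+f.$$

Put $D=\oplus_{i=1}^NG^i$, and let $\boldsymbol\mu$ stack the multipliers of all the players. For $\delta=0$, eliminating $\lambda$ from the equalities in (6) gives $Pv+f=D'\boldsymbol\mu$.

**Theorem 2.** *For the scalar game (1) under Assumption 1, $P$ is invertible. Let*

$$\mathsf M=(\mathbf 1_N\otimes G)P^{-1}D',\qquad \mathsf Q=\mathbf 1_N\otimes(g^0-GP^{-1}f),$$

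*where $\mathbf 1_N$ is the vector of $N$ ones. The linear complementarity problem*

$$0\le\mathsf M\boldsymbol\mu+\mathsf Q\perp\boldsymbol\mu\ge0\tag{17}$$

*is solvable if and only if $R\ne\emptyset$. As $\boldsymbol\mu$ ranges over its solutions, $P^{-1}(D'\boldsymbol\mu-f)$ ranges over the mean actions of all open-loop MFTGNE.*

*Proof.* The equation $Pv=0$ corresponds to the equalities in (6) with $\delta=0$, $\boldsymbol\mu=0$, $y_0=0$ and $c=0$. Suppose $\lambda_{k+1}^i=\kappa_{k+1}^iy_{k+1}$ with $\kappa_{k+1}^i\ge0$, as is the case for $k+1=K$. Then

$$v_k^i=-\frac{\hat b_k^i\kappa_{k+1}^i}{\hat r_k^{ii}}\,y_{k+1},\qquad \Delta_ky_{k+1}=\hat a_ky_k,\qquad \Delta_k:=1+\sum_j\frac{(\hat b_k^j)^2\kappa_{k+1}^j}{\hat r_k^{jj}}\ge1.$$

The representation therefore persists with $\kappa_k^i=\hat q_k^i+\hat a_k^2\kappa_{k+1}^i/\Delta_k\ge0$. Since $y_0=0$, we get $y=0$ and $v=0$, so $P$ is invertible.

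Substituting $v=P^{-1}(D'\boldsymbol\mu-f)$ into the complementarity conditions gives (17). The remaining claims follow from Theorem 1(a) and Step 1 of its proof. ∎

**Remark 4.** Existence of an MFTGNE in this class is thus decided by one linear program. By contrast, checking the multiplier hypothesis of [3] is NP-hard even for feasible games with $K=1$. The argument is in the spirit of [15].

Take $\hat J^i=\frac12(v^i)^2$ and give each player a single affine row $v^i\ge\ell^i(v^{-i})$. The conditions of [3] then read $v^i=\max(0,\ell^i(v^{-i}))$. Given integers $W_1,\dots,W_n$, use $2n+4$ players with the rows

$$X_j\ge\bar X_j,\qquad \bar X_j\ge2X_j-1,\qquad Y_\pm\ge\bar Y_\pm,\qquad \bar Y_\pm\ge Y_\pm\pm\sum_jW_j(2X_j-1).$$

Each row belongs to the player whose action is on its left. The point $X_j=\bar X_j=\frac12$, $Y_\pm=\bar Y_\pm=0$ is feasible. The conditions of [3] force $X_j=\bar X_j\in\{0,1\}$ and $\sum_jW_j(2X_j-1)=0$. Conversely, any such $X$ satisfies them with $Y_\pm=\bar Y_\pm=0$. They are therefore solvable exactly when this instance of Partition is.

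The construction of Section III also applies to nonlinear constraints on the means and to bounds on variances. Write $\chi_k=\mathrm{col}(\tilde x_k,\tilde u_k^1,\dots,\tilde u_k^N)$, with entries indexed by $0,\dots,N$.

**Theorem 3.** *Let Assumption 1 hold, and replace (1b) by*

$$(y_k,v_k)\in\mathcal Z_k,\qquad V_{kl}:=\mathbb E[\chi_k'S_{kl}\chi_k]\le\bar V_{kl},\qquad k\in\mathsf K_l.$$

*Here the sets $\mathcal Z_k\subseteq\mathbb R^{1+N}$ are closed and convex, and the finitely many matrices $S_{kl}$ are symmetric positive semidefinite. Suppose that the mean constraints are feasible and that some control profile satisfies all the variance bounds strictly. Then an open-loop MFTGNE exists.*

*Proof.* The means and the fluctuations still separate, so we treat them in turn.

**Step 1 – (Means).** Let $R$ be the feasible set of mean actions. Replace each $\mathcal Z_k$ by the closure of $\{(y_k,v_k):v\in R\}$, which does not change $R$. Choose $v^\circ$ in the relative interior of $R$. Then $(y_k^\circ,v_k^\circ)$ lies in the relative interior of $\mathcal Z_k$ for every $k$. Consequently, the normal cone of $R$ is the sum of the pulled-back normal cones of the $\mathcal Z_k$ [16, Theorems 6.3, 6.6, 23.8 and 23.9].

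In (11) and (12), replace $(m_k'\mu_k,(n_k^1)'\mu_k,\dots,(n_k^N)'\mu_k)$ by a vector $\nu_k$. Replace complementarity by the requirement that $(y_k,v_k)\in\mathcal Z_k$ and that $-\nu_k$ be normal to $\mathcal Z_k$ at this point. The inequality in (13) remains valid, and so does (14). The solution sets remain convex and have a closed graph. Only the multiplier bound needs a new argument.

Split $\nu_k=\nu_k^\parallel+\nu_k^\perp$ into components parallel and orthogonal to the affine hull of $\mathcal Z_k$. Let $\varrho>0$ be such that each $\mathcal Z_k$ contains the relative ball of radius $\varrho$ about $(y_k^\circ,v_k^\circ)$. Then

$$\varrho\sum_k|\nu_k^\parallel|\le-\sum_k\nu_k'\,\mathrm{col}(\xi_k,d_k)=-d'\Phi(v),$$

and the right-hand side is bounded over $\mathcal P$.

The components $\nu_k^\perp$ are restricted only by the stationarity equation. This is a linear system with a fixed matrix and a bounded right-hand side, so its least-norm solution is bounded. Steps 4 and 5 of Theorem 1 now give the sufficient optimality conditions of each player $i$, with normal vectors $-\theta_{k+1}^i\nu_k$.

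**Step 2 – (Fluctuations for fixed multipliers).** Define $\varepsilon,\omega,\bar\theta,\gamma$ as before, but from the unhatted coefficients. Fix numbers $\mu_{kl}\ge0$ and put $S_k=\sum_l\mu_{kl}S_{kl}$. With $\zeta_K=s_K=\tilde x_K$ and $\theta_K=\omega_K$, consider

$$\zeta_k=\tilde x_k+a_k\mathbb E_k\zeta_{k+1},\qquad t_k=a_k\mathbb E_ks_{k+1}+[S_k\chi_k]_0,\qquad s_k=\tilde x_k+t_k,$$

$$\frac{r_k^{ii}\tilde u_k^i-\varepsilon b_k^i\mathbb E_k\zeta_{k+1}}{\theta_{k+1}^i}+b_k^i\mathbb E_ks_{k+1}+[S_k\chi_k]_i=0.\tag{18}$$

We construct, backward in time, weights $\theta_k^i\in[\varepsilon,\bar\theta]$ and a solution in which $\tilde u_k$, $\zeta_k$ and $t_k$ are deterministic multiples of $\tilde x_k$.

Suppose this is done after stage $k$. Then $\mathbb E_k\zeta_{k+1}$ and $\mathbb E_ks_{k+1}$ are fixed multiples of $a_k\tilde x_k+\sum_jb_k^j\tilde u_k^j$. So (18) is a square linear system for $\tilde u_k$ whose coefficients do not involve the noise.

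Take any real solution $(\tilde x_k,\tilde u_k)$ and continue it without noise, using the later gains. Repeat the computation in Step 3 of Theorem 1, with $\chi_l'S_l\chi_l\ge0$ in place of (13). Together with (10), which does not require a zero initial state, it gives

$$\tilde x_kt_k\ge\gamma\sum_{l\ge k}|\tilde u_l|^2.$$

Taking $\tilde x_k=0$ shows that the system is nonsingular. Taking $\tilde x_k=1$ shows that $t_k=\pi_k\tilde x_k$ with $\pi_k\ge0$. We complete the induction by setting

$$\theta_k^i=\frac{\omega_k^i+\pi_k\theta_{k+1}^i}{1+\pi_k}.$$

The resulting process $\tilde u(\mu)$ depends continuously on $\mu$.

By construction, $\theta_k^is_k=\omega_k^i\tilde x_k+\theta_{k+1}^it_k$. Hence $\tilde\lambda_k^i=\theta_k^is_k-\varepsilon\zeta_k$ satisfies $\tilde\lambda_K^i=q_K^i\tilde x_K$ and

$$\tilde\lambda_k^i=q_k^i\tilde x_k+a_k\mathbb E_k\tilde\lambda_{k+1}^i+\theta_{k+1}^i[S_k\chi_k]_0,\qquad r_k^{ii}\tilde u_k^i+b_k^i\mathbb E_k\tilde\lambda_{k+1}^i+\theta_{k+1}^i[S_k\chi_k]_i=0.$$

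With the opponents' processes fixed, $\tilde u^i(\mu)$ therefore minimizes the convex functional

$$\tilde J^i+\tfrac12\sum_{k,l}\theta_{k+1}^i\mu_{kl}(V_{kl}-\bar V_{kl}).\tag{19}$$

**Step 3 – (Complementarity).** Let $\tilde u^\circ$ satisfy the variance bounds strictly. Put $\tilde u=\tilde u(\mu)$ and $d=\tilde u-\tilde u^\circ$. In the Hilbert space of centered adapted controls, (18) reads $\Phi(\tilde u)+\frac12\nabla(\mu'V)(\tilde u)=0$, where

$$\Phi_k^i(\tilde u)=\frac{r_k^{ii}\tilde u_k^i-\varepsilon b_k^i\mathbb E_k\zeta_{k+1}}{\theta_{k+1}^i}+b_k^i\mathbb E_k\zeta_{k+1}.$$

Apply (10) pathwise and take expectations. Since $d$ is adapted and $\theta$ is deterministic, this gives $\langle\Phi(\tilde u)-\Phi(\tilde u^\circ),d\rangle\ge\gamma\|d\|^2$. Since $\theta_k^i\ge\varepsilon$, we also have $\|\Phi(\tilde u^\circ)\|\le C_2$ with $C_2$ independent of $\mu$. By convexity of $V$,

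$$\tfrac12\mu'\big(V(\tilde u^\circ)-V(\tilde u)\big)\ge\langle\Phi(\tilde u),d\rangle\ge-\frac{C_2^2}{4\gamma}.$$

Let $F(\mu)=\bar V-V(\tilde u(\mu))$. By strict feasibility, there is $L>0$ such that $\mu'F(\mu)>0$ whenever $\mu\ge0$ and $\sum\mu_{kl}=L$.

A continuous variational inequality on a nonempty compact convex set is solvable [8, Corollary 2.2.5]. Apply this to $F$ on $\{\mu\ge0:\sum\mu_{kl}\le L\}$. Testing a solution against $0$ gives $\mu'F(\mu)\le0$, so $\sum\mu_{kl}<L$. Hence $0\le\mu\perp F(\mu)\ge0$. Together with the minimality in (19), this shows that each $\tilde u^i(\mu)$ is optimal under the variance bounds. ∎

## V. Numerical illustration

The following examples can be checked by hand. All are deterministic and have zero barred coefficients. Weights that are not listed are zero, and an equality stands for two inequalities.

**Example 1 (the gains of [3] can fail).** Let $N=K=2$, $y_0=1$ and $y_{k+1}=y_k+v_k^1+v_k^2$. Take $q_2^i=1$, $r_k^{ii}=1$, and $r_k^{ij}=31$ for $j\ne i$. The constraints are

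$$v_0^1\ge0,\qquad v_0^2\ge0,\qquad v_1^1+v_1^2=y_1.$$

Assumptions 1 and 2 of [3] hold, and the gains prescribed there are $\delta_1^1=\delta_1^2=-1/3$.

Consider any feasible profile with these gains. Player $i$ can raise $v_0^i$ by $t>0$ and $v_1^i$ by $4t/3$. Her opponent $j$ then lowers $v_1^j$ by $t/3$, so the constraints still hold. The derivative of her cost at $t=0$ is

$$v_0^i+\tfrac43v_1^i-\tfrac{31}3v_1^j+2y_2.$$

Since $y_2=2y_1$, the two players' derivatives add up to $(y_1-1)-9y_1+8y_1=-1$. One of the players can therefore always improve. No MFTGNE has these gains, so the multiplier process of [3] does not exist, however the rows are assigned to the players.

With $\delta=0$, the actions $v_0^i=0$ and $v_1^i=\frac12$ form an MFTGNE. They solve (6) with $\lambda_2^i=2$ and $\lambda_1^i=\frac92$.

**Example 2 (the weights must vary in time).** Let $N=2$, $K=5$, $r_k^{ii}=1$ and $q_2^2=q_5^1=1$. The dynamics and constraints are

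$$\begin{aligned}&y_0=1,&&y_1=y_0+3v_0^1,&&y_2=y_1+v_1^2,&&v_0^1\ge0,&&y_1+v_1^1+4v_1^2=0,\\&y_3=1,&&y_4=y_3+3v_3^2,&&y_5=y_4+v_4^1,&&v_3^2\ge0,&&y_4+v_4^2+4v_4^1=0.\end{aligned}$$

Let $\nu^i$ be the net multiplier of player $i$ for the first equality. System (6) with $\delta=0$ gives

$$v_1^1=\nu^1,\qquad 2v_1^2+y_1=4\nu^2,\qquad v_0^1\ge3\nu^1.$$

It follows that $y_1=\nu^1+8\nu^2\ge1$ and $\nu^2-\nu^1\ge\frac18$.

Suppose $\mu_k^i=\theta^i\mu_k$ with constant positive weights. The last two relations force $\theta^2>\theta^1$. The second half of the game exchanges the players and forces $\theta^1>\theta^2$. Hence there is no normalized open-loop equilibrium in the sense of [7] for any positive weights, and in particular no variational equilibrium. Theorem 1 therefore cannot be obtained by solving the usual variational inequality of the game.

An equilibrium does exist. Take $\nu^1=1$, $\nu^2=\frac98$ and $(v_0^1,v_1^1,v_1^2)=(3,1,-\frac{11}4)$. Use the mirror image in the second half, and set all other actions to zero.

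**Example 3 (the state must be scalar).** Let $N=2$ and $K=1$, with the two-dimensional terminal state $(X_1,X_2)=(1+v^1,1+v^2)$. Impose $v^1,v^2\ge0$, and let

$$J^i=\tfrac12(v^i)^2+\tfrac12(X_i-3X_j)^2,\qquad j\ne i.$$

The game is feasible, its state weights are positive semidefinite, and its own-control weights are positive. At an equilibrium, both own derivatives $2v^i-3v^j-2$ would be nonnegative. Their sum is $-v^1-v^2-4<0$, so no equilibrium exists. There is only one stage, so feedback makes no difference.

## VI. Conclusion

For scalar linear-quadratic mean-field-type difference games under Assumption 1, feasibility of the shared affine mean constraints is necessary and sufficient for an open-loop equilibrium. Under Assumption 2, it is also necessary and sufficient for an affine feedback equilibrium. The multiplier hypothesis of [3] is thereby replaced by a linear feasibility test. Open-loop existence persists under closed convex mean constraints and strictly feasible variance bounds. We have not obtained a polynomial-time method for computing an equilibrium, and almost sure constraints and continuous time are not treated here.
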